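# Highway Platooning with Entries and Exits: A Quasi-Polynomial Approximation Scheme for Bounded Platoon Size, and No PTAS under ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Trucks save fuel by driving in platoons, but they must wait for each other to form them. Bouchery, Hezarkhani and Stauffer (2022) model this trade-off on a highway with a common destination. This article lets each truck have its own entry and exit, and asks how closely the minimum total cost can be approximated. First, for any fixed maximum platoon size and arbitrary non-decreasing waiting costs, including hard time windows, we give a deterministic $(1+\varepsilon)$-approximation in quasi-polynomial time. It is polynomial when the ratio between trip lengths is bounded. Second, we show that quasi-polynomial time is necessary under the Exponential Time Hypothesis (ETH). Even with two-truck platoons and a uniform waiting rate, no approximation scheme runs in polynomial time, or in time $2^{O((\log n)^c)}$ with $c$ independent of $\varepsilon$. Finally, for fixed maximum platoon size and fixed $\varepsilon$, we compute in polynomial time stable cost shares whose total is the largest possible up to $\varepsilon$ times the optimal cost.

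KEYWORDS: Platooning, Approximation Schemes, Hardness of Approximation, Cost Sharing.

## 1 Introduction

A platooning platform decides when each truck should leave and how the resulting cost should be shared. A single highway is the simplest setting for these decisions, since it involves no routing. Bouchery et al. (2022) study this setting for trucks that enter at different points and travel to one destination. Their heuristics perform well in experiments, and they ask about the complexity of the problem and about performance guarantees.

On most highways, trucks also leave at different points. This changes the problem. With a common destination and two-truck platoons, partners never need to separate, so an optimal plan is a minimum-cost matching. With exits, a long trip can be accompanied by a succession of shorter ones, and its departure time affects all of them.

In this article, we study the problem with exits and a fixed maximum platoon size. We show that any fixed accuracy can be reached in quasi-polynomial time. We also show that, under a standard complexity assumption, some fixed accuracy cannot be reached in polynomial time. The lower bound keeps all the assumptions of Bouchery et al. (2022) except the common destination.

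## 2 Literature Review and Contributions

Three streams of literature are relevant. The first concerns the planning of platoons. Larsson et al. (2015) prove NP-hardness when routes must be chosen. Boysen et al. (2018) study trucks with identical paths, and Bhoopalam et al. (2020) solve special cases with two-truck platoons. Bouchery et al. (2022) give exact algorithms for a common destination when entries coincide or traveling costs are affine. Closest to our algorithm is Luo (2022), who maximizes savings for fixed routes on trees. That paper gives a polynomial-time approximation scheme (PTAS) under regularity conditions on the instance, and shows that randomized rounding is asymptotically optimal in dense traffic. Chen and Hall (2026) study the different problem of ordering vehicles within a platoon. Stable sharing is studied by Sun and Yin (2019) and Bouchery et al. (2022).

The second stream concerns geometric approximation. With time windows and a traveling cost independent of platoon size, the problem amounts to stabbing rectangles with segments. For that problem, the quasi-polynomial scheme of Eisenbrand et al. (2021) was improved to a PTAS by Khan et al. (2022). Our algorithm uses randomly shifted grids (Arora, 1998), a stopping rule of Calderón–Zygmund type, layering (Baker, 1994) and linear grouping (Fernandez de la Vega and Lueker, 1981).

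The third stream concerns probabilistically checkable proofs (PCPs). Aaronson et al. (2014) prove a lower bound of order $n^{\tilde\Omega(\log n)}$ for approximating free games. Our construction gives every power of $\log n$ in the exponent. It uses polynomial encodings (Babai et al., 1991), proof composition (Arora and Safra, 1998), interactive oracle proofs (Ben-Sasson et al., 2016), and the idea of committing to a proof and opening a few of its bits (Kilian, 1992).

We make three contributions.

1. For fixed platoon size, we give a quasi-polynomial approximation scheme for total cost. It needs no condition on the traffic and respects all ready times and deadlines (Theorem 1).
2. For two-truck platoons, we show that the polylogarithmic exponent of any such scheme must grow with the accuracy, unless NP has subexponential algorithms (Theorem 2 and Corollary 1).
3. For fixed platoon size, we show that nearly optimal stable cost shares take only polynomial time (Theorem 3).

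## 3 Model Formulation

Let $N=\{1,\dots,n\}$ be a set of trucks that drive in one direction, at a common speed and without stopping. Truck $i$ has a *route* $I_i=[x_i,e_i)\subseteq[0,E)$ of length $d_i>0$. We write $d(S)=\sum_{i\in S}d_i$ and $D=d(N)$. The schedule of a truck is the time at which it would reach $E$ if it kept driving. Its earliest possible value is $t_i$.

**Traveling costs:** A physical platoon has at most $L$ trucks. With $k$ trucks it costs $f_k$ per unit of distance, where $1=f_1\le\dots\le f_L$. As in Bouchery et al. (2022), trucks with the same schedule may regroup along the way. Thus $k$ such trucks cost
$$F_0=0,\qquad F_k=\min\{f_j+F_{k-j}:1\le j\le\min(k,L)\}.$$
By their Lemma 1, $F$ is non-decreasing and sub-additive.

**Waiting costs:** Scheduling truck $i$ at time $a$ costs $w_i(a)\in[0,\infty]$. This function is infinite before $t_i$, zero at $t_i$ and non-decreasing afterwards. A *uniform rate* means that $w_i(a)=p(a-t_i)$ for all $i$ and $a\ge t_i$.

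**Definition 1** (Platoon)**.** *A platoon is a pair $(S,a)$ with $S\subseteq N$ and $w_i(a)<\infty$ for all $i\in S$. Its load $n_S(x)$ is the number of its routes that contain $x$. Its cost and savings are*
$$Z(S,a)=\int F_{n_S(x)}\,dx+\sum_{i\in S}w_i(a),\qquad v(S,a)=d(S)-Z(S,a).$$

A platoon is best scheduled at the largest $t_j$ among its members, so only the values $w_i(t_j)$ matter.

**Problem 1.** *Input: the routes, the times $t_i$, the values $w_i(t_j)$ and $f_1,\dots,f_L$, all finite data being rational. Output: a plan, that is, a partition of $N$ into platoons, of minimum total cost.*

We denote by $C(S)$ the optimal cost for the trucks in $S$. We also set
$$\beta=\min_{1\le k\le L}f_k/k,\qquad \Delta=2+\min\{n,\ d_{\max}/d_{\min}\}.$$

### 3.1 Useful observations

The following facts are immediate from the properties of $F$.

**Observation 1.** *We have $\beta\ge1/L$ and $\beta k\le F_k\le\beta k+L$, so $D/L\le C(N)\le D$. The function $k-F_k$ is non-negative and super-additive, with increments in $[0,1]$. Hence merging platoons with the same schedule never lowers savings. Removing a total length $\ell$ of routes from a platoon lowers its traveling savings by an amount between $0$ and $\ell$.*

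Our algorithms first round the instance. Fix a power of two $\eta\le1/4$ and proceed as follows.

1. Set aside the *tiny* trucks, those with $d_i<\eta D/n$. Their total length is at most $\eta D$.
2. Rescale distances and costs so that the shortest remaining route has length $1/\eta$. Let $s_i$ be the power of two with $s_i\le d_i<2s_i$. Let $H=\max_i s_i/\eta$, so that $H\le\Delta/\eta^3$.
3. Translate all routes by a uniformly random integer in $[0,H)$.
4. A *cell* is a dyadic interval of length between $1$ and $H$, and a *top cell* has length $H$. The *hull* $J_i$ is the cell of length $s_i/\eta$ containing $I_i$. Set truck $i$ aside if there is no such cell.
5. Trim each remaining route to its largest subinterval whose ends are multiples of $\eta s_i$.

Trucks that are set aside travel alone. Each point lies in $\lambda=1+\log_2H$ cells. Trucks with the same hull and the same trimmed route form a *class*.

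**Lemma 1.** *The expected length removed from a non-tiny truck $i$ is at most $4\eta d_i$. Each trimmed route has integer ends and length at least $\eta|J_i|/2$. Each cell is the hull of at most $\eta^{-4}$ classes.*

The proofs of the lemmas, theorems and corollaries are collected in Appendix A. In a rounded instance, $I_i$ and $d_i$ refer to trimmed routes, while $D$ remains the original total.

Let $\Lambda=4L/\eta^2$. A *convoy* is a platoon in which each point lies in at most $\Lambda$ hulls, and the hull of one member, the *head*, contains all the other hulls.

**Lemma 2.** *Every platoon $(S,a)$ of a rounded instance can be partitioned into convoys with total savings at least $v(S,a)-\eta\, d(S)$.*

## 4 Optimization Problem

Our two main results are as follows.

**Theorem 1.** *Fix $L$ and $\varepsilon\in(0,1)$. A deterministic algorithm finds a plan of cost at most $(1+\varepsilon)C(N)$. Its running time is $2^{O((\log\Delta)^c)}$, with $c=O(L/\varepsilon)$, times a polynomial in the input size whose degree does not depend on $L$ or $\varepsilon$.*

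**Theorem 2.** *Fix $L=2$, a rational $f_2\in[1,2)$ and the uniform rate $p=1$. For every $\delta>0$ there are $\varepsilon\in(0,1)$ and an algorithm that maps a 3SAT formula of size $s$, in time $2^{O(s^\delta)}$, to an instance of Problem 1 such that:*

- *if the formula is satisfiable, then $C(N)\le(\beta+\varepsilon)D$;*
- *otherwise, $C(N)\ge(\beta+4\varepsilon)D$.*

*The same holds if waiting is free within hard windows $[t_i,t_i+d_i]$.*

Let $\mathrm{SUBEXP}=\bigcap_{\delta>0}\mathrm{DTIME}(2^{s^\delta})$. ETH (Impagliazzo and Paturi, 2001) implies that $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$.

**Corollary 1.** *Assume $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$. In either setting of Theorem 2, for every $c$ there is $\varepsilon>0$ such that no $(1+\varepsilon)$-approximation runs in time $2^{O((\log m)^c)}$ on inputs of size $m$. In particular, there is no PTAS.*

Subsections 4.1 and 4.2 describe the algorithm. Subsections 4.3 and 4.4 describe the reduction and have their own auxiliary notation.

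### 4.1 A decomposition into zones

The algorithm distinguishes two ways of using a truck. A truck that waits past many ready times of its class is easy to exchange with others, and linear programming can handle it. The remaining trucks mostly stay within small zones, which we optimize exactly.

Consider a rounded instance and renumber its trucks by non-decreasing $t_i$. *Slot* $\tau$ stands for the time $t_\tau$, and we schedule each platoon at the slot of its last member. A *use* is a pair $(i,\tau)$ with $i\le\tau$ and $w_i(t_\tau)<\infty$. Its *rank* is the number of trucks $j$ in the class of $i$ with $i\le j\le\tau$.

Fix an integer $R\ge1$ and an *offset* $r\in\{0,\dots,1/\eta-1\}$. Let
$$K=R\lambda^2\eta^{-5},\quad A=4\eta^{-2},\quad K'=(2A+1)^{1/\eta}AK,\quad M=\Lambda\lambda K'\eta^{-2},\quad R^+=M\eta^{-3}.$$
For fixed $L$ and $\eta$, both $M$ and $R^+$ are $O(\lambda^3R)$.

The *density* of a cell $J$ and an interval $T$ of indices is $\mu(J,T)=|J|^{-1}\sum_{i\in T}|I_i\cap J|$. To *split* $(J,T)$ is to cut $T$, from left to right, into maximal intervals of density at most $2K$. Every piece but the last has density at least $K$, so a split makes at most $\mu(J,T)/K$ cuts.

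We build a forest of *boxes* $(J,T)$, where $J$ is called the *base*.

- For each top cell that contains a route, split the whole index set. The pieces are boxes of *generation* $0$.
- Let $(J,T)$ be a box of generation $g$ with $|J|>1$, and let $J'$ be a half of $J$. If $\mu(J',T)\le AK$, then $(J',T)$ is a child of generation $g$. Otherwise, split $(J',T)$ into children of generation $g+1$.

A box *starts a zone* if its base is a top cell, or if it was created by a split and its generation is $r$ modulo $1/\eta$. Every other box belongs to the zone of its parent.

Let $z(J,\tau)$ be the zone of the box with base $J$ that contains $\tau$. The zone of a use $(i,\tau)$ is $z(J_i,\tau)$, and the *home* of truck $i$ is $z(J_i,i)$. A use is *local* if its zone is the home of its truck.

**Lemma 3.** *The decomposition has the following properties.*

*(a) For every zone and cell $J$, the trucks with this home and with hull inside $J$ have total length at most $K'|J|$.*

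*(b) Let $U_x$ be the unit cell containing $x$. For every use $(i,\tau)$ and a uniformly random offset, the set $\{x\in I_i:z(U_x,\tau)\ne z(J_i,\tau)\}$ has expected length at most $2\eta d_i$.*

*(c) The trucks that have a non-local use of rank at most $R$ have total length at most $\eta D$.*

### 4.2 A linear programming relaxation

A use is *remote* if its rank is at least $R^+$. It is *anchored* if it is local and not remote. A *configuration* $Y$ is a non-empty set of remote or anchored uses of distinct trucks, such that each point lies in at most $M$ of their routes. Its savings $v(Y)$ are obtained by forming one platoon per slot. Each configuration is labeled with one type:

- in a configuration of *type $z$*, all uses have zone $z$;
- in a *free* configuration, all uses are remote and share a slot and a top cell.

Consider the program
$$\begin{aligned}\max\quad&\textstyle\sum_Y v(Y)\,y_Y\\ \text{s.t.}\quad&\textstyle\sum_{Y\text{ using }i}y_Y\le1&&\text{for every truck }i,\\&\textstyle\sum_{Y\text{ of type }z}y_Y\le1&&\text{for every zone }z,\\&y\ge0.\end{aligned}\tag{1}$$
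Let $R_0=1$ and $R_{j+1}=R_j^+$.

**Lemma 4.** *For some translation, some offset and some $R=R_j$ with $0\le j<1/\eta$, the value of (1) is at least $D-C(N)-12\eta D$.*

**Lemma 5.** *An optimal solution of (1), with support polynomial in $n$ and $H$, can be computed in time $(HM)^{O(M)}$ times a fixed polynomial in the input size.*

**Lemma 6.** *Such a solution can be turned deterministically, in polynomial time, into a plan whose savings are at least its value minus $18\eta D$.*

The algorithm tries all the choices in Lemma 4 and returns the best plan.

### 4.3 Verification games

We now turn to the lower bound. Our instances have $2^{O(Q)}$ trucks and $O(Q)$ scales of trip length. Trucks of one scale can compare two counts, so about $Q$ comparisons can span the same moment. The difficulty is to check a formula with far more than $Q$ variables in this way. We first solve this problem in an abstract form.

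Let $Q$ be a large power of two and $G=\mathbb Z_Q^k$, where $\mathbb Z_Q=\{0,\dots,Q-1\}$. Constants may depend on $k$ but never on $Q$. A *table* is a map $X:G\to\{0,1\}$. For $u\in\mathbb Z_Q^{j-1}$ and $a\in\mathbb Z_Q$, the *block* $(u,a)$ consists of the positions that begin with $(u,a)$. We write $X[u,a]$ for the number of ones of $X$ in this block. There are two kinds of tests.

- A *pointwise test* names a constant number of tables and, for each position, a predicate on their entries there. Its *loss* is the fraction of positions where the predicate fails.
- A *shift test* names tables $X,X'$, a coordinate $j$ and a shift $s\in\mathbb Z_Q$. Its loss is $|G|^{-1}\sum_{u,a}\big|X[u,a]-X'[u,a+s]\big|$.

A *game* is a rooted tree of constant depth, constructible in time $Q^{O(1)}$. At each internal node a prover writes one table, and play then moves to a uniformly random child. Each leaf carries a test on the tables written above it and on the input tables, if there are any. The *value* is the smallest expected loss the prover can achieve.

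Single children and unused tables allow either side to move several times in a row. We pad the number of children to a power of two with tests of loss zero. This changes values by at most a constant factor.

**Definition 2** (Code)**.** *A code of capacity $b$ on $G$ consists of a map $\mathrm{Enc}$ from $\{0,1\}^b$ to tables and, for each of the $b$ addresses $a$, a game $\Gamma_a(Y,V)$ with two input tables. It must satisfy:*

*(C) if $Y=\mathrm{Enc}(m)$ and $V\equiv m_a$, the value is zero;*

*(S) there are bits $\mathrm{dec}(Y,a)$ and a constant $C_0\ge1$ such that, for all $Y$ and $V$, the fraction of positions where $V\neq\mathrm{dec}(Y,a)$ is at most $C_0$ times the value of $\Gamma_a(Y,V)$.*

It is enough to prevent the prover from opening one address to both values.

**Lemma 7.** *Suppose that (C) holds and that, for all $Y$ and $a$, one of $\Gamma_a(Y,\mathbf 0)$ and $\Gamma_a(Y,\mathbf 1)$ has value at least a positive constant. Then there is a code of the same capacity on $G$. In particular, there is a code of capacity $\log_2Q$ on $\mathbb Z_Q$.*

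The next lemma is the main step. A homogeneous polynomial has the same top coefficient on all parallel lines. A stored bit can therefore be read at a constant fraction of the positions simultaneously, using shifts alone.

**Lemma 8.** *There is an absolute constant $c_0\ge4$ with the following property. Let $h\ge2$ be a power of two with $h^{14h}\le Q$. A code of capacity $b\ge h^{c_0}$ on $G$ yields a code of capacity $h^h\lfloor b/(4h^2)\rfloor$ on $\mathbb Z_Q\times G$. Its constants do not depend on $h$.*

Finally, we put the tests in a form that trucks can simulate. A *literal* is a table entry or its negation. A *page* is a set of equations on disjoint sets of entries, each stating that exactly $\rho$ of its $m$ literals are true. Each equation has a *location* $(u,a,b)$ with $u\in\mathbb Z_Q^{j-1}$ and $a\le b$, where $j$ is common to the page. Its entries lie in the blocks $(u,a)$ and $(u,b)$. We require the following nesting property:

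(P) if an equation has location $(u,a,b)$, then any other equation with an entry in one of the blocks $(u,a),\dots,(u,b)$ has a location $(u,a',b')$ with $b'<b$.

The loss of a page is $|G|^{-1}\sum|\#\text{true literals}-\rho|$, summed over its equations.

**Lemma 9.** *For every $\delta>0$ there are constants $k,r$ and $\gamma_0>0$ with the following property. A sufficiently large 3SAT formula of size $s$ can be turned, in polynomial time, into a game on $\mathbb Z_Q^k$ with $s^\delta\le Q<2s^\delta$. The game has depth at most $r$, no input tables, and pages at its leaves. Its value is zero if the formula is satisfiable, and at least $\gamma_0$ otherwise.*

### 4.4 From games to trucks

For $L=2$ we have $\beta=f_2/2$ and
$$F_q=\beta q+(1-\beta)\,[q\text{ is odd}].\tag{2}$$
A good plan therefore keeps loads even. Take a game from Lemma 9 with $Q\ge2r$, and a constant power of two $\Theta\ge4$.

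**Times.** A *port* is an element $y$ of $\mathbb Z_Q^{k+1}$. We define lengths and times by
$$\ell_{j,a}=\Theta^{2((k+1-j)Q+a+1)},\qquad \tau(y)=\Theta^{-1}\sum_{j=1}^{k+1}\ell_{j,y_j}.$$
Every $t_i$ will be the time of a port, and we say that truck $i$ is *ready* at that port.

**Lemma 10.** *Times increase in lexicographic order, with gaps larger than $1$. Let $y\le y'$ and $y_j\le b$. If $y'$ agrees with $y$ in the first $j-1$ coordinates and $y'_j\le b$, then $\tau(y')-\tau(y)\le2\ell_{j,b}/\Theta$. Otherwise, $\tau(y')-\tau(y)>\ell_{j,b}$.*

**Highway.** The root of the game receives the interval $[0,E)$. An internal node keeps the first half of its interval as its *stretch* and divides the second half equally among its children. The stretch of a leaf is its whole interval. We choose a power of two $E=2^{O(Q)}$ so that the length of every stretch is a multiple of $2\Theta^{2(k+1)Q}$. Internal nodes are given the empty page.

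**Trucks.** Entry $z$ of the table written at depth $e$ (the root has depth $0$) has the two ports $(z,2e)$ and $(z,2e+1)$. They stand for the values $0$ and $1$. On the stretch of a node, the *live* entries are those written at that node or above it. There are four kinds of trucks.

1. For each internal node and each entry of its table, one *variable truck* drives over the whole interval of the node. It is ready at the first port of the entry.
2. On each stretch, consider a live entry of depth $e$ that does not occur in the page. Tile the stretch with *escorts* of length $\ell_{k+1,2e+1}$, ready at the first port of the entry.
3. On each stretch, consider an equation with $m$ literals, target $\rho$ and location $(u,a,b)$. Its ports are the $2m$ ports of its entries. Cut the stretch into *periods* of length $2\ell_{j,b}$. In each period, $2\rho$ *right couriers* drive over the right half and $2m-2\rho$ *left couriers* drive over the left half. All are ready at the earliest port of the equation.
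4. *Markers* have length $1$. For each port of an equation, markers ready at that port tile all the left halves. For each literal, additional markers tile the whole stretch, ready at the port that makes the literal false.

In the intended plan, both ports of a true literal need a right courier, and both ports of a false literal need a left courier. The supply matches these needs exactly when the equation holds.

**Lemma 11.** *Let $\gamma$ be the value of the game. In both settings of Theorem 2,*
$$C(N)\ge\Big(\beta+\frac{(1-\beta)\gamma}{15\,r\,4^r}\Big)D.$$
*If $\gamma=0$, then $C(N)\le(\beta+2/\Theta)D$.*

The coefficient in the first bound does not depend on $\Theta$. Theorem 2 follows by taking $\Theta$ large.

## 5 Cooperative Platooning Games and Cost Sharing

Cost shares $\varphi\in\mathbb R^N$ are *stable* if $\varphi(S)\le C(S)$ for all $S\subseteq N$. Let $P^*$ be the largest total of stable shares. The core is non-empty exactly when $P^*=C(N)$, and Bouchery et al. (2022) show that it can be empty. The difference $C(N)-P^*$ is the smallest subsidy that keeps every coalition on the platform.

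**Theorem 3.** *For fixed $L$ and $\varepsilon>0$, stable shares with $\varphi(N)\ge P^*-\varepsilon C(N)$ can be computed in polynomial time.*

In particular, when the core is non-empty, these shares recover at least a fraction $1-\varepsilon$ of the optimal cost. Estimating the subsidy is harder than computing the shares.

**Corollary 2.** *For fixed $L$ and $\varepsilon>0$, the smallest subsidy can be estimated within $\varepsilon C(N)$ in quasi-polynomial time. If $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$, then for some $\varepsilon>0$ this is impossible in polynomial time, even with $L=2$ and a uniform rate.*

## 6 Conclusions

For a fixed maximum platoon size, highway platooning with entries and exits has a quasi-polynomial approximation scheme. Under ETH it has no polynomial one, already for pairs of trucks. The obstacle is the spread of trip lengths, since the scheme is polynomial when that spread is bounded, whatever the volume of traffic. These are worst-case results: the hard instances have very uneven trip lengths, and the constants of the algorithm are too large for direct use.

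We see three directions for further work. First, the exponent of $\log\Delta$ must grow as $\varepsilon$ decreases, but we do not determine its exact rate. Second, our algorithm treats $L$ as a constant, and its guarantee is relative to total cost rather than to savings. Third, our reduction uses many exits, so it does not address the exact complexity of the common-destination problem.

## Appendix A: Proofs

### A.1 The approximation scheme

**Proof of Lemma 1.** Modulo $s_i/\eta$, at most $2s_i$ translations put a multiple of $s_i/\eta$ in the interior of the route. So the truck is set aside with probability at most $2\eta$. Trimming removes at most $2\eta s_i$ and leaves at least $s_i/2$. The number $\eta s_i$ is an integer because $s_i\ge1/\eta$. Given the hull, the two ends are chosen among $\eta^{-2}+1$ points. ∎

**Proof of Lemma 2.** Order $S$ by non-increasing hull length. The *predecessors* of a truck are the earlier trucks whose hulls contain its hull, and its *depth* is their number. Cells are nested or disjoint. Hence, if $q$ hulls contain a point $x$, their trucks form a chain with depths $0,\dots,q-1$.

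Make a truck a head if its depth is a multiple of $\Lambda$. Attach every other truck to the last head among its predecessors. This gives convoys, at most $\lceil q/\Lambda\rceil$ of which are present at $x$. If $q\le\Lambda$, nothing is lost at $x$. Otherwise, Observation 1 bounds the loss at $x$ by $L\lceil q/\Lambda\rceil\le2Lq/\Lambda$. The total loss is at most $(2L/\Lambda)\sum_{i\in S}|J_i|\le\eta\,d(S)$. ∎

**Proof of Lemma 3.** (a) Every box has density at most $AK$. A split below the top therefore starts from density at most $2AK$ and creates at most $2A+1$ boxes. Within a zone, the generation increases fewer than $1/\eta$ times along any path. So the zone has at most $(2A+1)^{1/\eta}$ boxes with a given base, of total density at most $K'$.

Let $J_0$ be the base of the box that starts the zone. If $J\subseteq J_0$, the index of every truck in question lies in a box of the zone with base $J$, and the bound follows. If $J\supset J_0$, apply the bound to $J_0$. If the two cells are disjoint, there is no such truck.

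(b) Let $g$ be the generation of the box with base $J_i$ that contains $\tau$. With probability $\eta$ we have $g+1\equiv r$, and we then bound the length by $d_i$. Otherwise, the zone can change only where the generation reaches $g+2$.

Consider the descendant boxes that contain $\tau$ and are created by a split at generation $g+1$. They have disjoint bases and density at most $2K$. In each of them, the cells where the next split occurs are disjoint and have density above $AK$. These cells fill at most a fraction $2/A$ of the base. Their total length is thus at most $2|J_i|/A\le\eta d_i$.

(c) If $(i,\tau)$ is not local, a cut made at some cell $J\supseteq J_i$ separates $i$ from $\tau$. If the rank is at most $R$, then $i$ is among the last $R$ trucks of its class before this cut. Taking one route from each class with hull inside $J$ gives total length at most $\lambda\eta^{-4}|J|$. So the cut accounts for length at most $R\lambda\eta^{-4}|J|$.

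At most $\sum_i|I_i\cap J|/(K|J|)$ cuts are made at $J$. The sum of $|J|$ over all cuts is therefore at most $\lambda D/K$. The total length is at most $R\lambda^2\eta^{-4}D/K=\eta D$. ∎

**Proof of Lemma 4.** Start from an optimal plan, whose savings are $D-C(N)$. For some translation, rounding loses at most $5\eta D$.

The intervals $(R_j,R_{j+1})$ are disjoint. So for some $j<1/\eta$, the trucks whose use has its rank in this interval have total length at most $\eta D$. Delete them and set $R=R_j$.

Next, divide each platoon according to the zones of its uses. At slot $\tau$ and point $x$, the trucks whose use has zone $z(U_x,\tau)$ stay together. By Observation 1 and Lemma 3(b), some offset makes the loss at most $2\eta D$. Delete the non-local uses of rank at most $R$, which loses at most $\eta D$. All remaining uses are remote or anchored.

Apply Lemma 2, losing at most $\eta D$. If the anchored trucks of a convoy with head hull $J$ have total length below $\eta^2|J|$, delete them. This loses at most $2\eta$ times the length of the head, hence at most $2\eta D$ overall. What remains of such a convoy is empty or a free configuration.

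Consider the other convoys of a zone $z$. By Lemma 3(a), at most $K'/\eta^2$ of them have a given head hull. A point lies in $\lambda$ cells and in at most $\Lambda$ routes per convoy, hence in at most $M$ routes altogether. These convoys therefore form one configuration of type $z$. We have built an integer solution of (1) and lost at most $12\eta D$. ∎

**Proof of Lemma 5.** The number of constraints is polynomial in $n$ and $H$. By the equivalence of optimization and separation (Grötschel et al., 1988), it suffices to separate the dual. Given prices $\pi_i$, we must maximize $v(Y)-\sum_{i\text{ in }Y}\pi_i$ within each type.

For free configurations, enumerate the slot and the top cell. For a zone started by the box $(J,T)$, call an index $i\in T$ *relevant* if $I_i$ meets $J$. Ends are integers and $\mu(J,T)\le2K$, so at most $2KH$ indices are relevant. Every later cut of this box lies immediately before a relevant index. Move each use back to the last relevant index not after its slot, or to the start of $T$ if there is none. This preserves its feasibility, rank and zone, and does not lower savings. Thus $2KH+1$ slots suffice.

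A top cell contains at most $2H\eta^{-4}$ classes. For each class and slot, keep the $M$ admissible uses with the smallest $w_i(t_\tau)+\pi_i$. A configuration has at most $M$ trucks per class, so any other use can be replaced by a kept use of an unused truck. This leaves $(HM)^{O(1)}$ uses.

Now sweep the unit cells from left to right. The state is the set of at most $M$ chosen uses that cover the current cell. Waiting costs and prices are paid when a route begins, and traveling savings are collected cell by cell. All uses of a truck have the same route, so distinctness can be checked within a state. There are $(HM)^{O(M)}$ states. ∎

**Proof of Lemma 6.** We first describe a randomized procedure. Independently for each zone, choose at most one configuration of its type, with probabilities $y_Y$. Choose each free configuration independently with probability $y_Y$.

Execute the anchored uses of the chosen configurations. They involve distinct trucks, since a truck is anchored only at home. Each remote use $(i,\tau)$ in a chosen configuration becomes a *seat* at slot $\tau$ for a truck of the class of $i$.

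Let $y_{i\tau}$ be the total weight of the remote use $(i,\tau)$, and $\nu_i$ the total weight of the anchored uses of $i$. Then $\nu_i+\sum_\tau y_{i\tau}\le1$. A truck $i$ without an executed use independently *volunteers* for at most one remote use, choosing $(i,\tau)$ with probability $y_{i\tau}/(1-\nu_i)$. Each remote use thus yields $y_{i\tau}$ seats and $y_{i\tau}$ volunteers in expectation.

Let $X$ be the traveling savings of the chosen configurations, minus the waiting costs of the executed and volunteered uses. Then $\mathbb E X$ is the value of $y$. A volunteer for $(i,\tau)$ can take a seat of its class at any slot in $[i,\tau]$ without paying more. Trucks left over travel alone. The final savings are therefore at least $X$ minus the total length of the empty seats.

Fix a class with $q$ trucks and at least one remote use, so that $q\ge R^+$. Let $m=M/\eta^2=\eta R^+$. Sort the remote uses of the class by slot. Cut the list into non-empty buckets $B_1,\dots,B_g$ of weight below $m+1$, all but the last of weight at least $m$. Let $\sigma_b$ be the first slot of $B_b$.

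Call $b\le g-2$ *good* if $i\le\sigma_b$ for every $(i,\tau)\in B_{b+1}$. If $b\le g-2$ is not good, then $(\sigma_b,\sigma_{b+2}]$ contains at least $R^+$ indices of the class. Each index lies in at most two such intervals, so this happens at most $2q/R^+$ times. Leave empty the seats of these buckets and of the last two. Their expected number is at most $(2q/R^++2)(m+1)\le8\eta q$.

For good $b$, any volunteer of $B_{b+1}$ can take any seat of $B_b$. Let $O$ and $S$ be the numbers of these volunteers and seats. Each is a sum of independent variables in $[0,M]$. For $S$, this follows from the load bound. For $O$, group the trucks by home: by Lemma 3(a), a zone is home to at most $2K'/\eta\le M$ trucks of the class.

Both variances are thus at most $M(m+1)$, and the means differ by less than $1$. Hence
$$\mathbb E(S-O)^2\le1+4M(m+1)\le9\eta^2m^2.$$
The number of empty seats in $B_b$ is at most $\eta m+(S-O)^2/(\eta m)$, whose expectation is at most $10\eta m$. There are at most $q/m$ good buckets. The class therefore has at most $18\eta q$ empty seats in expectation, and the expected total loss is at most $18\eta D$.

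Our lower bound on the savings is a polynomial of degree two in the indicators of the random choices. Its conditional expectations can be computed in polynomial time. Fix the configurations and then the volunteers one at a time, never lowering this expectation. This gives a deterministic plan. ∎

**Proof of Theorem 1.** Let $\eta$ be the largest power of two not exceeding $\varepsilon/(30L)$. Restoring trimmed routes does not lower savings. By Lemmas 4 to 6, the best plan found costs at most $C(N)+30\eta D\le(1+\varepsilon)C(N)$. There are $H/\eta^2$ choices to try. Since $M=O(\lambda^{3/\eta})$ and $\lambda=O(\log\Delta)$, the running time holds with $c=3/\eta+1$. ∎

### A.2 The lower bound

We use two published results.

**PCP theorem** (Arora and Safra, 1998; Arora et al., 1998). *There is a polynomial-time map on 3CNF formulas with the following properties. Satisfiable formulas have satisfiable images. In the image of an unsatisfiable formula, every assignment violates at least a fixed positive fraction of the clauses.*

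**PCPs of proximity** (Ben-Sasson et al., 2006; Dinur and Reingold, 2006). *There are constants $q$ and $\kappa>0$ and a polynomial-time algorithm that turns a Boolean circuit with input $w$ into a list of constraints. Each constraint reads $q$ bits from $w$ and an auxiliary string $\pi$. If the circuit accepts $w$, some $\pi$ satisfies all constraints. If $w$ has relative distance at least $1/8$ from every accepted input, every $\pi$ violates at least a fraction $\kappa$ of them.*

**Proof of Lemma 7.** Let $\theta$ be the fraction of positions where $V$ differs from its majority bit. Consider the shift test of $V$ against itself, with a random coordinate $j$ and a random shift. Let $V_j(z)$ be the mean of $V$ over the positions that share the first $j$ coordinates of $z$. By Jensen's inequality, the expected loss for a given $j$ is at least $\mathbb E|V_j-V_{j-1}|$. The sum over $j$ is at least
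$$\mathbb E|V-V_0|=2V_0(1-V_0)\ge\theta.$$
So this test has expected loss at least $\theta/k$.

The new game runs either this test or $\Gamma_a$, with equal probability. Let $c>0$ be the constant of the hypothesis. Choose $\mathrm{dec}(Y,a)$ so that the opposite constant table has value at least $c$. If the majority bit of $V$ is $\mathrm{dec}(Y,a)$, the fraction in (S) is $\theta$, and (S) holds.

Otherwise, replace $V$ by its majority bit. This changes every loss by at most $2\theta$, so $\Gamma_a(Y,V)$ has value at least $c-2\theta$. The new game then has value at least a positive constant, and (S) holds again.

For the last claim, let $\mathrm{Enc}(m)(z)=\sum_a m_az_a\bmod2$, where $z_0,z_1,\dots$ are the binary digits of $z\in\mathbb Z_Q$. In $\Gamma_a$, the prover writes a table $X$ and one of two tests is run. The first compares $X(z)$ with $Y(z+2^a)$. The second requires $V(z)=X(z)\oplus Y(z)$ whenever $z_a=0$. Property (C) is clear. Take any two strategies, one for $V\equiv0$ and one for $V\equiv1$. At each $z$ with $z_a=0$, one of their four checks fails. So one of the two values is at least $1/8$. ∎

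**Proof of Lemma 8.** Let $\mathrm{Enc}'$, $\mathrm{dec}'$ and $C_0$ belong to the given code. For a table $X$ on $\mathbb Z_Q\times G$, let $X_z$ be its block with first coordinate $z$. A game on $G$ can be played in all blocks at once with the same random moves. This is a game on $\mathbb Z_Q\times G$ whose loss is the average over the blocks.

*Encoding.* Let $\mathbb F$ be a field of prime order between $2h^2$ and $4h^2$. Represent its elements by distinct Hadamard codewords of length $4h^2$. Any two of these differ in half of their bits.

The new addresses are the pairs $(\alpha,i)$ with $\alpha\in\{0,\dots,h-1\}^h$ and $1\le i\le\lfloor b/(4h^2)\rfloor$. For a message $m$ and each $i$, interpolate the bits $m_{\alpha,i}$ with degree below $h$ in each variable, and homogenize. This gives a homogeneous polynomial $P_i$ of degree $h^2$ in $h+1$ variables with $P_i(1,\alpha)=m_{\alpha,i}$.

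Let $B=8h^4$. Then $B^{h+1}\le h^{14h}\le Q$, so $B^{h+1}$ divides $Q$. Let $t(z)$ be the vector of the lowest $h+1$ digits of $z$ in base $B$. Block $z$ of $\mathrm{Enc}(m)$ is $\mathrm{Enc}'$ applied to the concatenation, over $i$, of the codewords of $P_i(t(z))$. Strings shorter than $b$ are padded with zeros.

*Lines.* Fix an address $(\alpha,i)$, and let $s$ be the integer with digits $(1,\alpha)$. Call $z$ *interior* if all entries of $t(z)$ are below $B-2h^3$. At most a fraction $(h+1)/(4h)<1/2$ of all $z$ are not interior. For interior $z$ and $0\le j<2h^2$ there are no carries, so $t(z+js)=t(z)+j(1,\alpha)$. Hence $j\mapsto P_i(t(z+js))$ is a polynomial of degree at most $h^2$, and its coefficient of $j^{h^2}$ is $m_{\alpha,i}$.

For $o\in\{0,1\}$, consider the polynomials $g$ of degree at most $h^2$ whose coefficient of $j^{h^2}$ is $o$. Let $W_o$ be the set of strings obtained by concatenating the codewords of $g(0),\dots,g(2h^2-1)$. Distinct polynomials disagree on at least half of these points. So $W_0$ and $W_1$ are at relative distance at least $1/4$.

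Both sets are recognized by circuits constructible in time $h^{O(1)}$. Apply the PCP of proximity to them, and choose $c_0$ so that the auxiliary strings have length at most $h^{c_0}$.

*The game.* The prover writes a table $\Pi$. A random bit $o$ is then drawn, together with a random constraint for $W_o$. To the $l$-th bit read by this constraint we attach a *source* table, an inner address and a shift $s_l$:

- for a bit of the $j$-th codeword, the source is $Y$, the address is that of the same bit in the codeword of $P_i$, and $s_l=js$;
- for a bit of $\pi$, the source is $\Pi$, the address is its index, and $s_l=0$.

The prover writes tables $U^l$ and $\hat U^l$ for $l=1,\dots,q$. One of the following $2q+1$ checks is then chosen at random:

1. for some $l$, play the inner game for its address in all blocks, with its source and $U^l$ as inputs;
2. for some $l$, run the shift test comparing block $z$ of $\hat U^l$ with block $z+s_l$ of $U^l$;
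3. require that $(\hat U^1,\dots,\hat U^q)$ satisfy the constraint at every position of an interior block where $V=o$.

*Property (C).* For interior $z$, let $\Pi_z$ encode a valid auxiliary string for the line starting at $z$ and the bit $m_{\alpha,i}$. Let the other blocks of $\Pi$ encode zero. Fill each block of $U^l$ with the bit that the same block of its source stores at the requested address, and obtain $\hat U^l$ by shifting. Checks 1 and 2 have loss zero. Check 3 holds if $o=m_{\alpha,i}$ and is vacuous otherwise.

*The hypothesis of Lemma 7.* Fix any $Y$. For each $z$, form a string $w_z$ by applying $\mathrm{dec}'$ to the blocks $Y_{z+js}$, $0\le j<2h^2$, at the addresses of the codeword of $P_i$. This string is at distance at least $1/8$ from $W_0$ or from $W_1$. So there is a bit $o$ such that at least a quarter of all $z$ are interior and have $w_z$ at distance at least $1/8$ from $W_o$.

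Let $V\equiv o$, fix any strategy, and condition on this $o$ being drawn. Decoding $\Pi_z$ gives a string $\pi_z$ that does not depend on the constraint. Let $\phi$ be the fraction of all $z$ that are interior and for which $(w_z,\pi_z)$ violates the drawn constraint. Then $\mathbb E\phi\ge\kappa/4$.

Let $\xi_l(z)$ be the $l$-th bit that the constraint reads from $(w_z,\pi_z)$. Given the constraint, let $a_l$, $b_l$ and $c$ be the expected losses of checks 1, 2 and 3. By (S), the mean of $U^l_{z+s_l}$ differs from $\xi_l(z)$ by at most $C_0a_l$ on average over $z$. The mean of $\hat U^l_z$ therefore differs from $\xi_l(z)$ by at most $C_0a_l+b_l$ on average. Since $\xi_l(z)$ is a bit, this difference is the fraction of positions where $\hat U^l_z\ne\xi_l(z)$. A union bound gives
$$\phi\le c+\sum_l(C_0a_l+b_l).$$
The value of the game is thus at least $\kappa/(8C_0(2q+1))$, up to the constant factor from padding. Lemma 7 completes the proof. ∎

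**Proof of Lemma 9.** *A code of large capacity.* Let $Q$ be the power of two in $[s^\delta,2s^\delta)$, and start from the code of capacity $\log_2Q$. Apply Lemma 8 with the largest power of two $h$ such that $h^{c_0}\le\log_2Q$. For large $Q$ we have $h^{14h}\le Q$, and the new capacity is at least $h^h\ge(\log_2Q)^{c_0}$.

From now on, take the largest power of two $h$ such that $h^{14h}\le Q$. Then $h\le\log_2Q$, so Lemma 8 applies. Moreover $h^{56h}\ge(2h)^{28h}>Q$. For large $Q$, each application multiplies the capacity by at least $h^h/(8h^2)\ge Q^{1/60}$. The PCP theorem produces a formula of size $s^{O(1)}$. After $O(1/\delta)$ applications, the capacity exceeds its number of variables.

*The game.* The prover writes $Y$, a random clause is drawn, and the prover writes $V^1,V^2,V^3$. At random, we either play $\Gamma_a(Y,V^l)$ for the $l$-th variable $a$ of the clause, or test the clause pointwise on $V^1,V^2,V^3$. A satisfying assignment gives value zero by (C). If the formula is unsatisfiable, the assignment $a\mapsto\mathrm{dec}(Y,a)$ violates a constant fraction of the clauses. For such a clause, (S) and a union bound show that the four expected losses sum to at least $1/C_0$. The value is then at least a positive constant.

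*Pointwise tests become pages.* Suppose the test reads $g\ge1$ distinct tables. Draw a random pattern in $\{0,1\}^g$ and let the prover write $g-1$ new tables. At each position where the pattern is forbidden, take the $g$ literals stating that an entry differs from the pattern, together with the $g-1$ new entries. Require that exactly $g$ of them be true. This can be satisfied exactly when the pattern is avoided. Each equation lies at its own position, so (P) holds with $j=k$ and $a=b$. Zero loss is preserved, and the loss falls by a factor of at most $2^g$.

*Shift tests become pages.* Let the prover write a new table $Z$. Compare $X[u,a]$ with $Z[u,-a]$, and $Z[u,-a]$ with $X'[u,a+s]$. A comparison is an equation: the ones of the first block and the zeros of the second must add up to the block size.

In each of the two families, the two indices have a fixed sum modulo $Q$. Divide the family according to the integer value of this sum, and according to whether the first index is at most the second. This gives eight sets of equations. Within each set, and for each $u$, the pairs of indices are distinct and concentric, so (P) holds. Draw one of the eight pages at random. Zero loss is preserved. By the triangle inequality, the loss falls by a factor of at most $8$. ∎

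**Proof of Lemma 10.** The numbers $\ell_{j,a}$ are distinct powers of $\Theta^2$. They increase with $a$, and those of an earlier coordinate exceed all those of a later one. Suppose $y<y'$ first differ in coordinate $i$. Then $\sum_{l\ge i}\ell_{l,y_l}\le2\Theta^{-2}\ell_{i,y'_i}$, so
$$\tau(y')-\tau(y)\ge\ell_{i,y'_i}/(2\Theta)>1.$$
In the first case of the lemma, the difference is at most $\Theta^{-1}\sum_{l\ge j}\ell_{l,y'_l}\le2\ell_{j,b}/\Theta$. In the second case, either $i<j$, or $i=j$ and $y'_j>b$. Then $\ell_{i,y'_i}\ge\Theta^2\ell_{j,b}$, and the difference exceeds $\ell_{j,b}$. ∎

**Proof of Lemma 11.** *Upper bound.* Take a strategy of loss zero. Send each variable truck to the port of its value, and send the escorts of the entry to the same port. In each period, send one right courier to each port of a true literal and one left courier to each port of a false literal. All loads are even. By Lemma 10, every truck waits at most $2/\Theta$ times its length. By (2), the cost is at most $(\beta+2/\Theta)D$.

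*Normalizing an optimal plan.* Take an optimal plan in which every platoon is scheduled at a port, with at most one platoon per port. No truck waits longer than its length. With windows, this is imposed. With $p=1$, such a truck would do better alone. Lemma 10 then gives three facts:

- markers do not wait;
- escorts use only the two ports of their entry;
- couriers of an equation located at $(u,a,b)$ use only ports in the blocks $(u,a),\dots,(u,b)$.

Let $\mathrm{odd}(x)$ be the number of ports with odd load at $x$, and let $\Omega=\int\mathrm{odd}(x)\,dx$. By (2), $C(N)\ge\beta D+(1-\beta)\Omega$. Let $\omega_\nu$ be the average of $\mathrm{odd}(x)$ over the stretch of node $\nu$.

*Extracting a strategy.* Call an entry of an internal node $\nu$ *occupied* if some variable truck of $\nu$ uses one of its ports. Designate one such truck, and give the entry the value of that port. Give unoccupied entries the value $0$. The other variable trucks of $\nu$ are *strays*. Their number $\sigma_\nu$ equals the number of unoccupied entries.

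Consider a point of the stretch of $\nu$ and an unoccupied entry of $\nu$. At this point, its two ports carry exactly one escort, and otherwise only strays of proper ancestors of $\nu$. So one of the two ports has odd load or carries such a stray. Hence $\sigma_\nu\le\omega_\nu+\sum_{\nu'}\sigma_{\nu'}$, summed over the proper ancestors. By induction, for every leaf $\nu$,
$$\sigma:=\sum_{\nu'}\sigma_{\nu'}\le2^r\sum_{\nu'}\omega_{\nu'},\tag{3}$$
where both sums run over the proper ancestors of $\nu$.

*Couriers.* Fix a leaf $\nu$, one of its equations, and one of its periods, of length $2\ell$. Call a port of the equation *bad* in this period if it is used by an even number of the $2m$ couriers of the period.

By (P), couriers of other equations that can reach this port are longer. Each of them therefore covers all of the period or none of it. The same is true of variable trucks, and no escort on this stretch can reach the port. For $x$ in the left half, the sum of the loads at $x$ and $x+\ell$ is thus congruent, modulo $2$, to one plus the number of the period's couriers at the port. So a bad port has odd load on half of the period.

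Let $\mathrm{bad}(x)$ count the ports of all equations that are bad in their period containing $x$. We have shown that its average over the stretch is at most $2\omega_\nu$. At each port that is not bad, designate one courier of its own equation and period. Call the other couriers *spare*. An equation has as many couriers per period as ports, so it has as many spare couriers as bad ports.

*Bounding the loss.* Fix $x$ in the stretch and consider only the periods that contain $x$. Call a port of an equation *clean* if it is not bad, its entry is occupied, no stray or spare courier uses it, and its load at $x$ is even. In total, at most $2\,\mathrm{bad}(x)+3\sigma+\mathrm{odd}(x)$ ports of equations are not clean.

At a clean port, the markers and the designated variable truck contribute
$$[\text{the literal is true}]+[x\text{ is in the left half}]\pmod 2$$
to the load at $x$. The load is even, so the designated courier is a right courier exactly when the literal is true.

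Suppose an equation has $g$ ports that are not clean, and $t$ clean ports whose literal is true. Exactly $g$ of its couriers are not designated at a clean port, so $2\rho\in[t,t+g]$. Twice the number of its true literals also lies in $[t,t+g]$. Hence $2|\#\text{true literals}-\rho|\le g$. Summing over the equations and averaging over $x$ gives
$$2|G|\cdot\mathrm{loss}_\nu\le5\omega_\nu+3\sigma.\tag{4}$$

Let $\pi_\nu$ be the probability that play reaches $\nu$. The stretch of $\nu$ has length at least $2^{-r}\pi_\nu E$. Taking expectations in (4) and using (3), we get
$$2|G|\gamma\le5\cdot2^r\sum_\nu\pi_\nu\omega_\nu\le5\cdot4^r\,\Omega/E.$$
At each point there are at most six trucks per live entry: one variable truck, and either one escort or at most three markers and two couriers. So $D\le6r|G|E$, and $\Omega\ge\gamma D/(15\,r\,4^r)$. ∎

**Proof of Theorem 2.** Pad the formula if it is small, and apply Lemma 9. Take a positive rational $\varepsilon\le(1-\beta)\gamma_0/(60\,r\,4^r)$ and a power of two $\Theta\ge\max(4,2/\varepsilon)$. Lemma 11 gives the two bounds. All lengths are at least $1$, so there are at most $D\le6r|G|E=2^{O(Q)}$ trucks. All positions and times are integers of magnitude $2^{O(Q)}$. The instance is therefore built in time $2^{O(s^\delta)}$. ∎

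**Proof of Corollary 1.** Suppose the claim fails for some $c$, which we may take to be at least $1$. Given $\delta>0$, take $\varepsilon$ from Theorem 2. Since $(1+\varepsilon)(\beta+\varepsilon)<\beta+4\varepsilon$, a $(1+\varepsilon)$-approximation decides 3SAT, in time $2^{O(s^{c\delta})}$. As $\delta$ is arbitrary, $\mathrm{NP}\subseteq\mathrm{SUBEXP}$. ∎

### A.3 Cost sharing

**Proof of Theorem 3.** Here $d_i$ is the length before trimming. Write $\pi_i=d_i-\varphi_i$. The shares are stable exactly when $\pi(S)\ge v(S,a)$ for every platoon. This implies $\pi\ge0$, and the smallest total of such a vector is $D-P^*$.

Fix $\eta\le\varepsilon/(6L)$. For each translation $u$, let $v^u$ denote savings in the rounded instance. Let $\pi^u\ge0$ minimize $\pi^u(N)$ subject to $\pi^u(S)\ge v^u(S,t_\tau)$ for all its platoons of load at most $\Lambda$. For each slot, the sweep in the proof of Lemma 5 separates these constraints with $n^{O(\Lambda)}$ states. There are $H=O(n)$ translations, so all the vectors $\pi^u$ are found in polynomial time. Trimming does not increase savings, so $\pi^u(N)\le D-P^*$.

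Set $\pi_i=d_i$ for tiny trucks, and $\pi_i=\mathbb E_u\pi_i^u+5\eta d_i$ for the others. Let $(S,a)$ be a platoon and $S'$ the set of its non-tiny trucks. By Observation 1 and Lemmas 1 and 2,
$$v(S,a)\le d(S\setminus S')+4\eta\,d(S')+\eta\,d(S')+\mathbb E_u\pi^u(S')=\pi(S).$$
The shares are therefore stable. Finally, $\varphi(N)\ge P^*-6\eta D\ge P^*-\varepsilon C(N)$. ∎

**Proof of Corollary 2.** The first claim follows from Theorems 1 and 3, applied with $\varepsilon/2$. Suppose the subsidy could be estimated in polynomial time to every fixed accuracy. Adding the estimate of $P^*$ from Theorem 3 would do the same for $C(N)$. This would distinguish the two cases of Theorem 2 for every $\delta$, and give $\mathrm{NP}\subseteq\mathrm{SUBEXP}$. ∎
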